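# Quickest Change Detection Without a Clock: Latency over an Unknown Horizon and Online Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest change detection over an unknown finite horizon $T$ is considered. The false alarm probability is constrained, and delay is measured by the latency, a worst-case quantile. The order-optimal detectors known for this problem consult the time index, and it is asked whether they have to. A detector is called *clockless* if it updates one real statistic by a fixed monotone rule and compares it with a fixed threshold. Clockless detectors are shown to attain logarithmic latency, at a price of exactly a factor of four. Their best asymptotic guarantee is $4\log T/I$, against $\log T/I$ with a clock, where $I$ is the Kullback–Leibler divergence. More precisely, their best latency curves are the cost curves of the online bidding problem with target $\log T$. These curves are attained by a CuSum test with a ladder of reflecting barriers that occasionally fail. If the latency must instead hold after every pre-change history, it is at least of order $T^{1/3}$ for every clockless detector.

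## 1. Introduction

In quickest change detection (QCD), an agent watches a stream of observations and must announce a change in their distribution promptly, with few false alarms. The classical solutions are the Cumulative Sum (CuSum) test (Page, 1954) and the Shiryaev–Roberts (SR) test. Each stores one number, updates it by the same monotone rule at every step, and stops at a constant threshold. Neither needs to know how long it has been running.

Huang and Veeravalli (2025) study a formulation in which the horizon is finite but unknown to the agent. They bound the probability of any false alarm, and measure delay by a quantile called the latency. With constant thresholds, the CuSum and SR tests eventually raise a false alarm almost surely. Huang and Veeravalli therefore let the thresholds grow with time, and obtain latency of the optimal order $\log T$. Other work under this false alarm constraint also relies on the time index. Tartakovsky (2009) uses an increasing threshold. Saha and Ramdas (2026) and Liu, Prinster and Orabona (2026) use summable weights indexed by the start time, and they prove logarithmic lower bounds on the delay.

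The failure of two particular recursions leaves open whether *some* recursion of the classical form succeeds, and at what cost. Monotone time-homogeneous statistics have been studied as a class by Pollak and Tartakovsky (2009), but in the recurrent case, where a false alarm is certain. The distinction between time-invariant and time-varying rules goes back to finite-memory hypothesis testing (Cover, 1969; Hellman and Cover, 1970). There the number of states is limited, whereas here it is not. To our knowledge, the latency of time-homogeneous monotone recursions has not been studied.

The answer comes from online bidding (Chrobak, Kenyon, Noga and Young, 2008). A player submits increasing bids until one reaches a hidden target, and pays the sum of all bids submitted. The best competitive ratio of a deterministic player is 4. In this work, we show that every order-optimal clockless detector, randomized or not, contains a deterministic bidding strategy for the target $\log T$, and that its latency pays for all the bids. Conversely, we turn every bidding strategy into a clockless detector. This gives the factor 4, and also the exact tradeoff between performance at the best and at the worst horizons. Finally, we show that logarithmic latency is possible only because the latency averages over the pre-change observations.

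Section 2 defines clockless detectors. Section 3 states the lower bounds, and Section 4 gives detectors that match the main one. Section 5 concludes. The theorems are proved in the appendices.

## 2. Problem Formulation

Write $[n]=\{1,\dots,n\}$. The observations $X_1,X_2,\dots$ are independent, with density $f_0$ before the change-point $\nu$ and density $f_1\ne f_0$ from $\nu$ on. The corresponding law is $\mathbb P_\nu$, and $\mathbb P_\infty$ is the law without a change. Let $Z_n=\log(f_1(X_n)/f_0(X_n))$, and let $Z$ be a generic copy. Define

$$
I=\mathbb E_{f_1}[Z],\qquad K=\log\mathbb E_{f_1}[e^{Z}],\qquad \Lambda(\theta)=\log\mathbb E_{f_1}[e^{-\theta Z}].
$$

As in Huang and Veeravalli (2025), we assume $K<\infty$. Then $f_1\ll f_0$ and $0<I<\infty$. Since also $\mathbb E_{f_1}[e^{-Z}]\le1$, the variance $V$ of $Z$ under $f_1$ is finite.

Fix levels $\delta_{\mathrm F},\delta_{\mathrm D}\in(0,1)$. A stopping time $\tau$ that is not told the horizon must satisfy $\mathbb P_\infty(\tau\le T)\le\delta_{\mathrm F}$ for every $T$. We therefore call $\tau$ *valid* if $\mathbb P_\infty(\tau<\infty)\le\delta_{\mathrm F}$. Its *latency* is

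$$
\ell(T)=\min\{d\in[T]:\ \mathbb P_\nu(\tau\ge\nu+d)\le\delta_{\mathrm D}\ \text{ for all }\nu\in[T-d]\}.
$$

We summarize this curve by

$$
\overline c=\limsup_{T\to\infty}\frac{I\,\ell(T)}{\log T},\qquad \underline c=\liminf_{T\to\infty}\frac{I\,\ell(T)}{\log T},
$$

and call $\tau$ *order-optimal* if $\overline c<\infty$.

To allow randomization, let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the observations. The *input* at time $n$ is $\xi_n=(X_n,U_n)$.

**Definition 1.** A detector is *clockless* if it has the form

$$
R_n=F(R_{n-1},\xi_n),\qquad \tau=\inf\{n\ge1:R_n\ge b\}. \tag{1}
$$

Here $b$ is a constant, $R_0$ is a real random variable independent of the inputs, and $F$ is a real measurable function that is nondecreasing in its first argument.

The CuSum test has $F=\max\{r,1\}e^{Z}$, and the SR test has $F=(1+r^+)e^{Z}$. The class also contains their versions with a head start, one-sided Shewhart and exponentially weighted moving average charts, and the one-sided sequential probability ratio test.

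Monotonicity means that the statistic measures evidence: of two runs that receive the same input, the one that was ahead does not fall behind. Without this condition the question would be empty, because one real number can encode both the time and the CuSum statistic.

**Remark 1 (The benchmark with a clock).** If $\eta:=1-\delta_{\mathrm F}-\delta_{\mathrm D}>0$, the infimum of $\overline c$ over all valid detectors is 1.

For the upper bound, Theorem 2 of Huang and Veeravalli (2025) treats the CuSum test with the time-varying threshold $\log(\zeta(r)n^r/\delta_{\mathrm F})$, $r>1$. This test is valid. Up to rounding, its latency is at most $[\log(1/\delta_{\mathrm D})+\theta\log(\zeta(r)T^r/\delta_{\mathrm F})]/|\Lambda(\theta)|$ for all $\theta\in(0,1)$. Letting $\theta\downarrow0$ gives $\overline c\le r$.

The lower bound is the usual change of measure (Lai, 1998). Suppose that $\ell(T)\le d=\lfloor(1-2\epsilon)\log T/I\rfloor$. Among $\lfloor(T-1)/d\rfloor$ disjoint windows $[\nu,\nu+d)$, take the one least likely to contain $\tau$ under $\mathbb P_\infty$. Then

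$$
\eta\le\mathbb P_\nu(\nu\le\tau<\nu+d)\le\frac{T^{1-\epsilon}}{\lfloor(T-1)/d\rfloor}+\mathbb P_1\Big(\sum_{n=1}^dZ_n>(1-\epsilon)\log T\Big).
$$

The right side tends to 0, so $\underline c\ge1$.

## 3. Lower Bounds on Latency

A *bid sequence* is an infinite sequence $s=(s_1<s_2<\cdots)$ of positive integers. Its cost for a target $u>0$ is

$$
B_s(u)=s_1+\dots+s_k,\qquad\text{where }k=\min\{j:s_j\ge u\}.
$$

**Theorem 1 (Every clockless detector bids).** *Let $\delta_{\mathrm F}+\delta_{\mathrm D}<1$. For every valid, order-optimal clockless detector, there are a bid sequence $s$ and a constant $C$ such that, for all sufficiently large $T$,*

$$
I\,\ell(T)\ \ge\ B_s(\log T-2)-C\sqrt{\log T}. \tag{2}
$$

The proof is in Appendix B. Informally, the statistic of a valid detector must retreat from its threshold as time passes. Logarithmic latency forces it to retreat through a sparse sequence of resting levels, leaving the $k$th at about time $e^{s_k}$. After a change, monotonicity forces it to climb back past every earlier level, and the costs of these climbs add up.

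For $w\ge4$, let $\gamma(w)=\frac12\big(w-\sqrt{w^2-4w}\big)$. This function decreases strictly from $\gamma(4)=2$ and tends to 1.

**Corollary 1.** *Let $\delta_{\mathrm F}+\delta_{\mathrm D}<1$. Every valid clockless detector has $\overline c\ge4$. If $\overline c<\infty$, then also $\underline c\ge\gamma(\overline c)$.*

For online bidding itself, the constant 4 is classical, and the curve $\gamma$ appears in Angelopoulos et al. (2020, Theorem 5). We include the short argument.

*Proof.* Assume $\overline c<\infty$. Take $s$ from Theorem 1, and put $\Sigma_k=s_1+\dots+s_k$ and $a_k=\Sigma_k/s_k\ge1$. Fix $w>\overline c$. By (2), $B_s(u)\le wu$ for all large $u$. Letting $u\downarrow s_k$ gives $\Sigma_{k+1}\le ws_k$ for large $k$. Hence $a_k\le w$, and

$$
\frac1{a_{k+1}}=1-\frac{\Sigma_k}{\Sigma_{k+1}}\le1-\frac{a_k}{w}.
$$

Let $a=\liminf_k a_k$. Passing to a subsequence along which $a_{k+1}\to a$, we obtain $1/a+a/w\le1$. Letting $w\downarrow\overline c$ gives $a^2-\overline c\,a+\overline c\le0$. This forces $\overline c\ge4$ and $a\ge\gamma(\overline c)$. Finally, $B_s(u)\ge a_ku$ for $u\in(s_{k-1},s_k]$, so (2) gives $\underline c\ge a$. ∎

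In particular, a valid clockless detector that is first-order optimal along some sequence of horizons cannot be order-optimal.

The latency averages over the pre-change observations. In the spirit of Lorden (1971), one can instead require the guarantee after every history. Let $\mathcal F_n=\sigma(R_0,\xi_1,\dots,\xi_n)$, and define

$$
\ell_{\mathrm W}(T)=\min\{d\in[T]:\ \mathbb P_\nu(\tau\ge\nu+d\mid\mathcal F_{\nu-1})\le\delta_{\mathrm D}\ \text{a.s. for all }\nu\in[T-d]\}.
$$

The time-varying CuSum test of Remark 1 has $\ell_{\mathrm W}(T)=\mathcal O(\log T)$, because the proof of its latency bound uses only post-change observations. Without a clock, this is impossible.

**Theorem 2 (Worst-case histories).** *There is a constant $c>0$, depending only on $f_0,f_1,\delta_{\mathrm F},\delta_{\mathrm D}$, such that every valid clockless detector satisfies $\ell_{\mathrm W}(T)\ge c\,T^{1/3}$ for all $T$. If $f_1/f_0$ is bounded, the exponent $1/3$ can be replaced by $1/2$.*

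The proof is in Appendix C.

## 4. Candidate Change Detectors

### 4.1 Known Pre- and Post-Change Distributions

The CuSum statistic is a random walk held up by a floor. The floor keeps the delay short, but it also makes a false alarm certain. We use infinitely many floors and let each one fail occasionally. Rare randomized transitions play a similar role in Hellman and Cover (1970). The index of the current floor acts as an approximate counter in the sense of Morris (1978).

Given a bid sequence $s$, set

$$
H_k=\log\frac1{\delta_{\mathrm F}}+\sum_{j=1}^k(s_j+3),\qquad k\ge1.
$$

Floor $k$ lies at height $-H_k$. It *holds* at time $n$ if $U_n>e^{-s_k}$. Let $\varphi(r,U_n)$ be the height of the highest floor that lies at or below $r$ and holds at time $n$. Such a floor exists, since $s_k\to\infty$. The *ladder CuSum test* is

$$
R_0=-H_1,\qquad R_n=\max\{R_{n-1}+Z_n,\ \varphi(R_{n-1},U_n)\},\qquad \tau=\inf\{n\ge1:R_n\ge0\}. \tag{3}
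$$

Both entries of the maximum are nondecreasing in $R_{n-1}$, so the test is clockless. It uses neither $T$ nor $\delta_{\mathrm D}$.

**Theorem 3 (Ladder CuSum test).** *For every bid sequence $s$, the test (3) is valid. Let $u_T=\log(2T/\delta_{\mathrm D})$, and let $k$ be the first index with $s_k\ge u_T$, so that $H_k=B_s(u_T)+3k+\log(1/\delta_{\mathrm F})$. Then, for every $T$ and every $\theta\in(0,1)$,*

$$
\ell(T)\le\left\lceil\frac{\log(2/\delta_{\mathrm D})+\theta H_k}{|\Lambda(\theta)|}\right\rceil. \tag{4}
$$

*Moreover, for fixed $\delta_{\mathrm F}$ and $\delta_{\mathrm D}$, as $T\to\infty$,*

$$
I\,\ell(T)\le B_s(u_T)+\mathcal O\big(\sqrt{B_s(u_T)}\big). \tag{5}
$$

The proof is in Appendix A. Together, (2) and (5) show that every order-optimal valid clockless detector is matched by a ladder CuSum test, up to a constant factor in the horizon and an additive $\mathcal O(\sqrt{\log T})$ in the latency.

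**Corollary 2 (The price of having no clock).** *Let $\delta_{\mathrm F}+\delta_{\mathrm D}<1$. The minimum of $\overline c$ over valid clockless detectors is 4, and it is attained by the ladder CuSum test with $s_k=2^k$. More generally, for every $w\ge4$, some ladder CuSum test has $(\overline c,\underline c)=(w,\gamma(w))$.*

*Proof.* Choose $\rho\ge2$ with $\rho^2/(\rho-1)=w$, so that $\gamma(w)=\rho/(\rho-1)$. Take $s_k=\lceil\rho^k\rceil$. Then $\limsup_uB_s(u)/u=w$ and $B_s(s_k)/s_k\to\gamma(w)$. By (5), $\overline c\le w$. Applying (5) along $T=\lfloor\delta_{\mathrm D}e^{s_k}/2\rfloor$ gives $\underline c\le\gamma(w)$. Corollary 1 gives $\underline c\ge\gamma(\overline c)\ge\gamma(w)$, so equality holds in both bounds. ∎

**Remark 2 (Decreasing levels).** For $s_k=2^k$, we have

$$
H_k\le4u_T+3\log_2u_T+6+\log(1/\delta_{\mathrm F}). \tag{6}
$$

By (4), the latency remains $\mathcal O(\log T)$ when $\delta_{\mathrm F}$ and $\delta_{\mathrm D}$ are polynomially small in $T$. This is the regime relevant to piecewise stationary bandits.

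**Remark 3 (Removing the randomization).** Suppose that $Z$ has a continuous distribution function $\Psi$ under $f_0$. Then Theorem 3 remains true with $U_n=\Psi(Z_n)$, as shown at the end of Appendix A. A floor then fails only when it is struck by an exceptionally negative increment.

### 4.2 Sub-Gaussian Observations

Suppose now that the observations are independent and $\sigma^2$-sub-Gaussian, but not necessarily identically distributed. Their means are at most $\mu_0$ before the change and at least $\mu_0+\Delta$ after it, where $\mu_0$, $\sigma^2$ and $\Delta>0$ are known.

**Corollary 3.** *Run (3) with $s_k=2^k$ and $Z_n=\Delta(X_n-\mu_0-\Delta/2)/\sigma^2$. This test is valid throughout the model. With $a=\log(2/\delta_{\mathrm D})$ and $H_k$ as in Theorem 3,*

$$
\ell(T)\le\left\lceil\frac{2\sigma^2}{\Delta^2}\Big(\sqrt a+\sqrt{a+H_k}\Big)^2\right\rceil=\Big(\frac{8\sigma^2}{\Delta^2}+o(1)\Big)\log T\quad\text{along the worst horizons.}
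$$

*That is, $\limsup_T\ell(T)/\log T\le8\sigma^2/\Delta^2$. If $\delta_{\mathrm F}+\delta_{\mathrm D}<1$, no valid clockless detector guarantees a smaller constant over this model.*

*Proof.* Before the change, $\mathbb E[e^{Z_n}]\le1$, which is the only property of $Z_n$ used in the proof of validity. Let $J=\Delta^2/(2\sigma^2)$. After the change, $Z_n$ has mean at least $J$ and is $2J$-sub-Gaussian. For $dJ\ge H_k$, the sum of $d$ such variables is therefore below $H_k$ with probability at most $\exp(-(dJ-H_k)^2/(4dJ))$. This is at most $\delta_{\mathrm D}/2$ once $\sqrt{dJ}\ge\sqrt a+\sqrt{a+H_k}$. The upper bounds now follow from (6) and from (8) in Appendix A. For the converse, apply Corollary 1 to $\mathcal N(\mu_0,\sigma^2)$ and $\mathcal N(\mu_0+\Delta,\sigma^2)$, for which $I=J$. ∎

## 5. Conclusions

Over an unknown horizon, a single monotone statistic with a constant threshold can control the false alarm probability and still attain logarithmic latency. The cost is exactly a factor of four, because such a statistic must guess $\log T$ by successive bids and pay again for all of them after the change. If the guarantee must hold after every history, the cost is polynomial in $T$.

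Three questions remain open. We do not know whether the exponents in Theorem 2 are sharp. The constant 4 is established for fixed levels, and the optimal constant for polynomially small $\delta_{\mathrm D}$ may differ. Finally, Corollary 3 requires a known baseline and a known minimum change, and it would be interesting to know how much a clockless detector can learn about them.

## Appendix A. Proof of Theorem 3

We bound the false alarm probability with a supermartingale, and then bound the probability of late detection.

Put $H_0=0$, $w_0=1$, and $w_j=2^{-j-1}\delta_{\mathrm F}$ for $j\ge1$. Define

$$
\psi_j(r)=\min\{1,e^{r+H_j}\},\qquad \Phi(r)=\sum_{j\ge0}w_j\psi_j(r).
$$

**Lemma 1.** *Let $\mathbb E[e^Z]\le1$, and let $U$ be uniform and independent of $Z$. For $r<0$, the next state $R'=\max\{r+Z,\varphi(r,U)\}$ satisfies $\mathbb E[\Phi(R')]\le\Phi(r)$.*

*Proof.* Let $k\ge1$ be the smallest index with $-H_k\le r$, and put $Y=(1-e^{r+Z+H_k})^+\in[0,1]$. We treat the terms of $\Phi$ in three groups.

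For $j<k$, we have $\psi_j(r)=e^{r+H_j}$. Since $R'\le\max\{r+Z,-H_k\}$, we have $e^{R'}\le e^{r+Z}+e^{-H_k}Y$. Therefore

$$
\mathbb E[\psi_j(R')]\le\psi_j(r)+e^{H_j-H_k}\,\mathbb E[Y].
$$

For $j>k$, we have $\psi_j(R')\le1=\psi_j(r)$.

For $j=k$, again $\psi_k(r)=1$. When floor $k$ fails, $R'\le\max\{r+Z,-H_{k+1}\}$, and so

$$
1-\psi_k(R')\ge\min\{Y,\,1-e^{H_k-H_{k+1}}\}\ge Y/2.
$$

It follows that

$$
\mathbb E[\psi_k(R')]\le1-\tfrac12\,\mathbb E\big[Y\,\mathbf 1\{U\le e^{-s_k}\}\big]\le1-\tfrac12e^{-s_k}\,\mathbb E[Y]. \tag{7}
$$

Let $v_j=w_je^{H_j}$. Then $v_0=1$, $v_1=e^{s_1+3}/4$, and $v_j/v_{j-1}=e^{s_j+3}/2$ for $j\ge2$. Thus $v_j\ge5e^{s_j}v_{j-1}$ for all $j\ge1$, which gives $\sum_{j<k}v_j\le\frac54v_{k-1}\le\frac14e^{-s_k}v_k$. Adding the three groups,

$$
\mathbb E[\Phi(R')]-\Phi(r)\le e^{-H_k}\,\mathbb E[Y]\Big(\sum_{j<k}v_j-\tfrac12e^{-s_k}v_k\Big)\le0.\qquad∎
$$

By Lemma 1, $\Phi(R_{n\wedge\tau})$ is a nonnegative supermartingale under $\mathbb P_\infty$. Since $\Phi\ge1$ on $[0,\infty)$, Ville's inequality gives

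$$
\mathbb P_\infty(\tau<\infty)\le\Phi(-H_1)=e^{-H_1}+\delta_{\mathrm F}/2\le\delta_{\mathrm F}.
$$

Next, let $k$ be as in the theorem, and let $\nu\le T$. If floor $k$ holds at all times before $\nu$, then $R_{\nu-1}\ge-H_k$ by induction. The probability that it fails at one of these times is at most $Te^{-s_k}\le\delta_{\mathrm D}/2$. Since $R_n\ge R_{n-1}+Z_n$ always, we obtain

$$
\mathbb P_\nu(\tau\ge\nu+d)\le\frac{\delta_{\mathrm D}}2+\mathbb P_\nu\Big(\sum_{n=\nu}^{\nu+d-1}Z_n<H_k\Big). \tag{8}
$$

By the Chernoff bound, the last probability is at most $e^{\theta H_k+d\Lambda(\theta)}$. Since $\Lambda<0$ on $(0,1)$, this proves (4).

By Chebyshev's inequality, the same probability is at most $dV/(dI-H_k)^2$ when $dI>H_k$. This is at most $\delta_{\mathrm D}/2$ for $d=\lceil(H_k+C\sqrt{H_k})/I\rceil$, where $C$ depends only on $I$, $V$ and $\delta_{\mathrm D}$. Since $s_j\ge j$, we have $k\le\sqrt{2B_s(u_T)}$, and (5) follows. ∎

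For Remark 3, note that the independence of $U$ and $Z$ was used only in the last step of (7). If $U=\Psi(Z)$, then $Y$ and $\mathbf 1\{U\le e^{-s_k}\}$ are both nonincreasing functions of $Z$. They are therefore nonnegatively correlated, and (7) still holds. The proof of (8) needs $U_n$ to be uniform only before the change.

## Appendix B. Proof of Theorem 1

We first prove two lemmas that hold for every clockless detector. The first relates occupation times to the difficulty of climbing from one state to another. The second shows that the costs of successive climbs add. We then identify the resting levels and read off the bids.

Redefine $F$ to equal $\infty$ wherever $F\ge b$, and set $F(\infty,\cdot)=\infty$. The rule remains nondecreasing, and $\tau$ is now the hitting time of the absorbing state $\infty$. Let $P_i^r$ be the law of the recursion started at $r$ when all observations have density $f_i$. We omit $r$ for events that depend only on the inputs.

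For Borel $A\subseteq\mathbb R$, for $x\in\mathbb R$, and for $x<y\le\infty$, define

$$
\Gamma(A)=\sum_{n\ge0}\mathbb P_\infty(R_n\in A),\qquad G(x)=\Gamma([x,\infty)),\qquad q_L(x,y)=P_0^x(R_n\ge y\text{ for some }n\in[L]).
$$

Time spent at $\infty$ is not counted in $\Gamma$ or $G$. The function $G$ is nonincreasing. An *upper set* is a set that contains every state above each of its elements. For a nonempty upper set $A\subseteq\mathbb R$, monotone convergence gives $\Gamma(A)=\sup_{x\in A}G(x)$.

**Lemma 2 (Occupation times).** *Let $x\in\mathbb R$ and $L\ge1$.*

*(a) We have $G(x)\le L/q_L(x,\infty)$.*

*(b) Let $x<y<\infty$, and let $A\subseteq\mathbb R$ be an upper set with $\sum_{n=0}^{N-1}P_0^y(R_n\in A)\ge m>0$. Then*

$$
G(x)\le\frac{\Gamma(A)+N}{m}\Big(N+\frac{L}{q_L(x,y)}\Big).
$$

*Proof.* For (a), take $y=\infty$ and $N=0$ in what follows. Put $q=q_L(x,y)$, and assume $q>0$, as otherwise there is nothing to prove.

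Under $\mathbb P_\infty$, we cover the times at which $R_n\in[x,\infty)$ by disjoint rounds. A round begins at the first such time $n$ that is not yet covered. It *succeeds* if $R_\sigma\ge y$ for some $\sigma\in(n,n+L]$. In that case we take the first such $\sigma$, and the round covers $n,\dots,\sigma+N-1$. Otherwise it covers $n,\dots,n+L-1$.

Let $J$ count the rounds and $J'$ the successful rounds. By monotonicity and the strong Markov property, each round succeeds with conditional probability at least $q$. Hence $\mathbb E_\infty[J']\ge q\,\mathbb E_\infty[J]$, and

$$
G(x)\le L\,\mathbb E_\infty[J]+N\,\mathbb E_\infty[J']\le(N+L/q)\,\mathbb E_\infty[J'].
$$

In case (a), $J'\le1$, which proves the claim.

In case (b), consider the times $\sigma,\dots,\sigma+N-1$ of a successful round. By monotonicity, the conditional expected number of them at which $R\in A\cup\{\infty\}$ is at least $m$. These stretches of time are disjoint. At most one of them contains the state $\infty$, because no round begins after absorption. Thus $m\,\mathbb E_\infty[J']\le\Gamma(A)+N$. ∎

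**Lemma 3 (Climbs add).** *For each $\epsilon\in(0,1)$, there is a constant $C=C(\epsilon,f_0,f_1)$ with the following property. If $\infty=y_0>y_1>\dots>y_k$ are states and $P_1^{y_k}(\tau\le L)\ge\epsilon$, then*

$$
\sum_{j=1}^k\log\frac1{q_L(y_j,y_{j-1})}\le IL+C\sqrt L+Ck\log(2kL).
$$

*Proof.* Put $q_j=q_L(y_j,y_{j-1})$, $S_{u,v}=\sum_{n=u}^vZ_n$, and $\alpha=\epsilon/(4kL^2)$. For $1\le u\le v\le L$, let $E_{j,u,v}$ be the event that the recursion started at $y_j$ and driven by $\xi_u,\dots,\xi_v$ ends at or above $y_{j-1}$. Then $P_0(E_{j,u,v})\le q_j$, and a change of measure gives

$$
P_1\big(E_{j,u,v}\cap\{q_je^{S_{u,v}}\le\alpha\}\big)\le\alpha.
$$

When $q_j=0$, this follows from $f_1\ll f_0$. By the union bound, Markov's inequality and Kolmogorov's inequality, respectively, each of the following statements fails with $P_1$-probability at most $\epsilon/4$:

1. $q_je^{S_{u,v}}>\alpha$ for every triple $(j,u,v)$ for which $E_{j,u,v}$ occurs.
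2. $\max_{n\le L}Z_n\le\log(4Le^K/\epsilon)$.
3. $\max_{n\le L}S_{1,n}\le IL+2\sqrt{VL/\epsilon}$.

Hence there is an input sequence for which all three statements hold and the recursion started at $y_k$ has $\tau\le L$. Fix such a sequence.

Let $\sigma_k=1$, and let $\sigma_j=\min\{n\ge1:R_n\ge y_j\}$ for $j<k$. Then $1=\sigma_k\le\dots\le\sigma_0=\tau\le L$, and $R_{\sigma_j-1}\le y_j$ for $j\in[k]$. By monotonicity, a copy of the recursion placed at $y_j$ at time $\sigma_j-1$ stays at or above $R$. Therefore $E_{j,\sigma_j,\sigma_{j-1}}$ occurs for every $j\in[k]$. Statement 1 now gives

$$
\sum_{j=1}^k\log\frac1{q_j}\le\sum_{j=1}^kS_{\sigma_j,\sigma_{j-1}}+k\log\frac1\alpha=S_{1,\tau}+\sum_{j=1}^{k-1}Z_{\sigma_j}+k\log\frac1\alpha.
$$

Statements 2 and 3 complete the proof. ∎

Combining Lemma 2(a) with the case $k=1$ of Lemma 3, we obtain, for $r\in\mathbb R$,

$$
P_1^r(\tau\le L)\ge\epsilon\quad\Longrightarrow\quad G(r)\le e^{C_\epsilon L}, \tag{9}
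$$

where $C_\epsilon$ depends only on $\epsilon$, $f_0$ and $f_1$.

For the rest of this appendix, the detector is valid and order-optimal, and $\eta=1-\delta_{\mathrm F}-\delta_{\mathrm D}>0$. Constants may depend on the detector. For an integer $t$, let

$$
L_t=\min\{\ell(T):T\ge e^{t+1}\}.
$$

Order-optimality gives $L_t=\mathcal O(t)$.

**Lemma 4 (Resting states).** *There is a constant $C_1$ such that, for every large integer $t$, some state $y_t\in\mathbb R$ has the following properties, where $g_t=\log G(y_t)$.*

*(i) $P_1^{y_t}(\tau\le L_t)\ge\eta/2$.*

*(ii) $t-3\log t\le g_t\le C_1t$.*

*(iii) If $t^5G(y_t)\le G(x)<\infty$, then $x<y_t$, and for every $L\ge1$,*

$$
\log\frac1{q_L(x,y_t)}\ge\log G(x)-g_t+t-5\log t-\log L.
$$

*Proof.* Let $N=\lceil e^t\rceil$, $m=N/t^2$, and

$$
\mathcal D=\{r\in\mathbb R:P_1^r(\tau\le L_t)\ge\eta/2\}.
$$

For large $t$, a horizon $T$ that attains $L_t$ satisfies $T-L_t\ge N$. Thus, for every $\nu\in[N]$,

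$$
\eta\overset{(a)}{\le}\mathbb P_\nu(\nu\le\tau<\nu+L_t)\overset{(b)}{\le}\mathbb P_\infty(R_{\nu-1}\in\mathcal D)+\frac\eta2.
$$

Step (a) uses validity and the definition of latency. Step (b) uses the Markov property at time $\nu-1$. It follows that $\sum_{n<N}\mathbb P_\infty(R_n\in\mathcal D)\ge\eta N/2$.

By (9), $\log G\le C_1t$ on $\mathcal D$ for some constant $C_1$. Hence $\mathcal D$ is the union of at most $C_1t+1$ cells

$$
\mathcal D_0=\mathcal D\cap\{G<e\},\qquad \mathcal D_i=\mathcal D\cap\{e^i\le G<e^{i+1}\}\quad(i\ge1).
$$

For large $t$, one cell satisfies $\sum_{n<N}\mathbb P_\infty(R_n\in\mathcal D_i)>m$. By the strong Markov property at the first entrance to this cell, some $y_t\in\mathcal D_i$ satisfies $\sum_{n<N}P_0^{y_t}(R_n\in\mathcal D_i)\ge m$. This state has property (i), and $g_t\le C_1t$.

The upper set $A=\{r\in\mathbb R:G(r)<e^{i+1}\}$ contains $\mathcal D_i$, so $m<\Gamma(A)\le e^{i+1}$. For large $t$ this forces $i\ge1$. Therefore

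$$
m<\Gamma(A)\le e\,G(y_t),
$$

which gives the lower bound in (ii). It also gives $N\le t^2\Gamma(A)$, and hence, for large $t$,

$$
\frac{\Gamma(A)+N}{m}\le\frac{e\,t^2(1+t^2)G(y_t)}{N}\le\frac{t^5G(y_t)}{2N}.
$$

Now let $x$ be as in (iii). Then $x<y_t$, because $G$ is nonincreasing. Lemma 2(b) gives

$$
G(x)\le\frac{t^5G(y_t)}2\Big(1+\frac{L}{Nq_L(x,y_t)}\Big)\le\frac{G(x)}2+\frac{t^5G(y_t)L}{2Nq_L(x,y_t)}.
$$

Rearranging and using $N\ge e^t$ proves (iii). ∎

We now consider only integers $t\ge t_0$, where $t_0\ge2$ is large enough that Lemma 4 holds and $t\le2g_t$. Write

$$
u\prec v\quad\text{if}\quad g_v\ge g_u+5\log u.
$$

A *chain* is a sequence $t_1\prec\dots\prec t_k$. Its terms need not be increasing, but the values $g_{t_j}$ are.

**Lemma 5 (Chains).** *After enlarging $t_0$, the following statements hold.*

*(a) There is an integer $M\ge2$ such that every chain with $M$ terms has $g_{t_M}>2g_{t_1}$.*

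*(b) Every chain $t_1\prec\dots\prec t_k=t$ satisfies $g_t+\sum_{j<k}t_j\le IL_t+\mathcal O(\sqrt t)$, uniformly over chains.*

*Proof.* For a chain ending at $t$, we have $t_j\le2g_{t_j}\le2C_1t$. Also $k\le g_t\le C_1t$, since $g_{t_1}\ge1$ and each step raises $g$ by more than 1.

By Lemma 4(i), we may apply Lemma 3 to the states $\infty>y_{t_1}>\dots>y_{t_k}$ with $L=L_t$. By Lemma 2(a), the first term of the sum in Lemma 3 is at least $g_{t_1}-\log L_t$. By Lemma 4(iii), the $j$th term, for $j\ge2$, is at least

$$
g_{t_j}-g_{t_{j-1}}+t_{j-1}-\mathcal O(\log t).
$$

The sum telescopes, and we obtain, for a constant $C$,

$$
g_t+\sum_{j<k}t_j\le IL_t+C\sqrt t+Ck\log t. \tag{10}
$$

To prove (a), suppose that a chain with $M$ terms has $g_{t_M}\le2g$, where $g=g_{t_1}$. Then $t_j\ge g/C_1$ for all $j$, and $t_M\le4g$. By (10),

$$
(M-1)g/C_1\le C_2g+CM\log(4g),
$$

where $C_2$ does not depend on $M$. Fix $M>C_1C_2+1$. The inequality then fails for large $g$. Since $g\ge t_0/2$, this proves (a).

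By (a), $g$ more than doubles in every $M-1$ steps of a chain. A chain ending at $t$ therefore has $k=\mathcal O(\log t)$ terms, and (10) gives (b). ∎

Call an integer $u\ge t_0$ a *cut* if $u\prec v$ for every integer $v>u$.

**Lemma 6 (Cuts).** *For every large $t$, there is a cut $u$ with $t\le u\le g_t+\mathcal O(\log t)$.*

*Proof.* Let $u_0=t$. Given $u_i$, let $u_{i+1}$ be the largest integer $v\ge u_i$ with $g_v<g_{u_i}+5\log u_i$. This integer exists, because $v=u_i$ qualifies and $g_v\to\infty$. If $u_{i+1}=u_i$, then $u_i$ is a cut.

We have $g_{u_{i+1}}<g_{u_i}+5\log(2g_{u_i})$. Hence, for $i\le2M$ and large $t$,

$$
g_{u_i}\le g_t+\mathcal O(\log t)\le2g_t. \tag{11}
$$

Suppose that $u_0<u_1<\dots<u_{2M}$. By the maximality of $u_{i+1}$, we then have $u_i\prec u_{i+2}$. So $u_0\prec u_2\prec\dots\prec u_{2M-2}$ is a chain with $M$ terms, and (11) contradicts Lemma 5(a).

Thus $u_i$ is a cut for some $i<2M$. By Lemma 4(ii) and (11), it satisfies $u_i\le g_{u_i}+3\log(2g_{u_i})\le g_t+\mathcal O(\log t)$. ∎

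We can now finish the proof. By Lemma 6, there are infinitely many cuts. Let the bid sequence $s$ list them in increasing order.

Given a large integer $t$, let $k$ be the first index with $s_k\ge t$. By the definition of a cut, $s_1\prec\dots\prec s_{k-1}\prec t$ is a chain. Therefore

$$
B_s(t)=s_k+\sum_{j<k}s_j\overset{(a)}{\le}g_t+\sum_{j<k}s_j+\mathcal O(\log t)\overset{(b)}{\le}IL_t+\mathcal O(\sqrt t),
$$

where step (a) is Lemma 6 and step (b) is Lemma 5(b). For a large horizon $T$, take $t=\lfloor\log T\rfloor-1$. Then $L_t\le\ell(T)$ and $t\ge\log T-2$, which proves (2). ∎

## Appendix C. Proof of Theorem 2

We keep the conventions of Appendix B. We label each state by the least time in which the statistic can sink to it. A short worst-case latency requires large upward jumps in this label. These jumps also occur before the change, and they hold the statistic near the threshold for too long.

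Fix $T$, and put $L=\ell_{\mathrm W}(T)$ and $N=T-L$. We may assume $N\ge2$. Below, $c$ and $C$ denote positive constants that depend only on $f_0,f_1,\delta_{\mathrm F},\delta_{\mathrm D}$. Define the upper sets

$$
\mathcal D=\{r\le\infty:P_1^r(\tau\le L)\ge1-\delta_{\mathrm D}\},\qquad W_n=\{r\le\infty:\mathbb P_\infty(R_n\le r)>0\},
$$

with $\infty\in\mathcal D$. By (9), $\Gamma(\mathcal D\cap\mathbb R)\le e^{CL}$. For $0\le n<N$, the definition of $\ell_{\mathrm W}$ gives $R_n\in\mathcal D$ almost surely under $\mathbb P_\infty$. Hence $W_n\subseteq\mathcal D$ for these $n$.

For every $n$, we have $R_n\in W_n$ almost surely under $\mathbb P_\infty$. By monotonicity and independence,

$$
0=\mathbb P_\infty(R_{n+1}\notin W_{n+1})\ge\mathbb P_\infty(R_n\le r)\,P_0\big(F(r,\xi)\notin W_{n+1}\big).
$$

So $r\in W_n$ implies $F(r,\xi)\in W_{n+1}$ almost surely under $f_0$.

Let $\iota(r)$ be the smallest $n<N$ with $r\in W_n$, and let $\iota(r)=N$ if there is none. Then $\iota$ is nonincreasing, $\iota(\infty)=0$, and $\{\iota<N\}\subseteq\mathcal D$. Under $\mathbb P_\infty$, the process $\iota(R_n)$ starts at 0 and increases by at most 1 per step.

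The event $\{\tau=\infty\}$ has positive $\mathbb P_\infty$-probability. On this event the statistic almost surely leaves $\mathcal D$, because $\Gamma(\mathcal D\cap\mathbb R)<\infty$. The label therefore reaches $N$, passing through $N-1$ on the way. Thus there is a state $r\in\mathcal D$ with $\iota(r)=N-1$.

Under $P_1^r$, the label falls from $N-1$ to 0 within $L$ steps with probability at least $1-\delta_{\mathrm D}$. Averaging over these steps, we find a state $y$ for which the one-step drop

$$
h(\xi)=\big(\iota(y)-\iota(F(y,\xi))\big)^+
$$

satisfies $\mathbb E_{f_1}[h]\ge(1-\delta_{\mathrm D})(N-1)/L$. Let $i=\iota(y)$, so that $1\le i\le N$ and $0\le h\le i$. By the Cauchy–Schwarz inequality,

$$
\big(\mathbb E_{f_1}[h]\big)^2\le\mathbb E_{f_0}[e^{2Z}]\,\mathbb E_{f_0}[h^2]\le e^KN\,\mathbb E_{f_0}[h].
$$

Hence $\mu:=\mathbb E_{f_0}[h]\ge cN/L^2$.

Let $\zeta=\inf\{n:\iota(R_n)\ge i\}$. Before time $\zeta$, the statistic lies above $y$ and in $\mathcal D$. Suppose that $\zeta=n$, which requires $n\ge i$. For every $j\in[i]$, monotonicity and the bound on the increments of the label give

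$$
i\le\iota(R_n)\le\iota(R_{n-j+1})+j-1\le\iota\big(F(y,\xi_{n-j+1})\big)+j-1.
$$

That is, $h(\xi_{n-j+1})<j$. Since the inputs are independent,

$$
\mathbb P_\infty(\zeta=n)\le\prod_{j=1}^i\big(1-P_0(h\ge j)\big)\le e^{-\mu}.
$$

For every positive integer $n_0$, Markov's inequality now gives

$$
1-\delta_{\mathrm F}\le\mathbb P_\infty(\zeta<n_0)+\mathbb P_\infty(\zeta\ge n_0,\ \tau=\infty)\le n_0e^{-\mu}+\frac{e^{CL}}{n_0}.
$$

Taking $n_0=\lceil2e^{CL}/(1-\delta_{\mathrm F})\rceil$ shows that $\mu\le CL$, with a new constant $C$. Together with $\mu\ge cN/L^2$, this gives $T-L\le CL^3$, and hence $L\ge c\,T^{1/3}$.

If $f_1/f_0$ is bounded, then $\mu\ge c\,\mathbb E_{f_1}[h]\ge cN/L$ directly. The same argument then gives $L\ge c\,T^{1/2}$. ∎
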